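# Inference of Utilities and Time Preference from Half of the Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

Cao, Wu and Xu gave conditions under which a client's utilities and time-varying discounting scheme are identified by her optimal allocation and consumption rules together. We find the limits of such identification when only one of the two rules is observed. The setting is a known Black–Scholes market with unconstrained controls, bounded discount rates of either sign, and relative risk aversion lying between two positive constants.

A client whose policy depends on time is identified by her allocation rule unless her inverse marginal utility of consumption is a sum of at most three powers, counting complex and repeated exponents. This exception is sharp: for every such utility and every horizon, we construct two clients with different discount rates and identical allocations. If the consumption utility is known and its inverse marginal is a positive mixture of three powers, identification is guaranteed exactly when the horizon is at least an explicit constant $T^*$. Finally, the consumption rule identifies a client if and only if it is neither independent of time nor proportional to wealth.

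## 1 Introduction

A robo-advisor has to learn how its client weighs risk and how she weighs the future. Cao, Wu and Xu [7] model these attitudes by a consumption utility $U_1$, a terminal utility $U_2$ and a general discounting scheme $\beta$. Their Theorems 1 and 2 recover the preferences from the optimal allocation and consumption rules. Both rules are supplied as functions of time, wealth and an auxiliary discount level.

An advisor may have much less. A client may say how she would invest at each age and wealth level without saying what she would spend, or the reverse. For power utility neither half is enough. Her allocation does not depend on $\beta$, and her consumption confounds impatience with risk aversion [16]. We ask how far beyond power utility this failure extends.

**Our framework, results, and contributions.** We keep the market and the objective of [7], and observe one rule at every date and wealth level, at the client's actual discount level only. We remove the box constraint on the controls, which is slack in the identification argument of [7]. Instead we require relative risk aversion to lie between two positive constants. Discount rates are bounded and, as in [7], may be negative.

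Two inequivalent clients are *twins* if the observed rule is the same for both. A client is *stationary* if her full policy does not depend on time. The *order* of $U_1$ is, roughly, the number of powers needed to write $(U_1')^{-1}$ (Definition 2).

1. *Allocation only.* A non-stationary client has no twin if $U_1$ has order at least four. Every $U_1$ of order at most three belongs to a non-stationary client who has a twin. Every stationary client has a twin (Theorem 1).

2. *A sharp lower bound on the horizon.* Suppose $(U_1')^{-1}$ is known and is a positive mixture of $n$ powers. Twins exist on every finite horizon if $n\le2$, and on none if $n\ge4$. For $n=3$ they exist exactly when $T<T^*$ (Theorem 2). With risk aversions $1,2,4$ and annual Sharpe ratio $0.4$, $T^*$ is about 23 years. One of these twins must be very patient (Remark 2).

3. *Consumption only.* A client has a twin if and only if she is stationary or her consumption is proportional to her wealth (Theorem 3).

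The first and third results also hold on an infinite horizon, among clients whose consumption–wealth ratio is bounded away from zero. There, stationarity means exponential discounting (Theorem 4). Equally spaced observation dates do not suffice for the first result, however small the spacing (Example 1).

**Related literature and comparisons to our results.**

<u>Utility inference.</u> Black [5], He and Huang [13], and Cox, Hobson and Obłój [9] characterize the pairs of rules that are optimal for some time-dependent utility. In that class, Black's equation determines consumption from the allocation only up to a free function of time [9, equation (18)]. Identity (6) below is this fact in dual variables. In the other direction, [9, Remark 3.1] supplements the consumption rule with the allocation at one date. We determine what remains of these freedoms under the separable form $\beta_tU_1(c)$ of [7].

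Dybvig and Rogers [11] recover preferences from a single realization of wealth. Källblad [14] and Angoshtari and Zariphopoulou [2] recover a utility from a value function, and mixtures of powers play a central role in [2]. To our knowledge, the threshold three, the horizon $T^*$ and the classification in Theorem 3 are new.

<u>Identifiability of time preference.</u> Non-identification in stationary models is familiar from dynamic discrete choice [1] and inverse reinforcement learning [6]. Chang [8] treats the inverse problem for a stationary consumption rule. Our stationary examples are in this spirit. Bajari et al. [4] use non-stationarity to identify a constant discount factor from choice probabilities. Here the discount rate is an unknown function, and one coordinate of the action is never observed.

<u>Methods.</u> The forward problem is solved by the martingale method of [10, 15]. Step 2 in the proof of Theorem 1 adapts the classical principle that finite-dimensional translation-invariant spaces consist of exponential polynomials [3].

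## 2 Continuous-time Framework

**Market dynamics and client's wealth.** The interest rate $r\ge0$, the drift $\mu>r$ and the volatility $\sigma>0$ are known to the inference agent. Let $\kappa=(\mu-r)/\sigma$. We choose the unit of time so that $\kappa^2=2$. The client holds a fraction $\alpha_t$ of her wealth in the stock and consumes at rate $c_t>0$, so that
$$
dX_t=\{X_t[r+\alpha_t(\mu-r)]-c_t\}\,dt+\sigma\alpha_tX_t\,dW_t. \tag{1}
$$
A progressively measurable control is admissible if $X$ is well defined and stays positive. Until Section 4, the horizon $T$ is finite.

**Client's preference.** Let $\mathcal U$ consist of the functions $U\in\mathcal C^3(0,\infty)$ with $U'>0$ for which $-cU''(c)/U'(c)$ lies between two positive constants. Given $U_1,U_2\in\mathcal U$, the client commits to maximizing
$$
\mathbb E\Big[\int_0^T\beta_tU_1(c_t)\,dt+\beta_TU_2(X_T)\Big],\qquad \beta_t=\beta_0e^{-\int_0^t\rho(s)ds}. \tag{2}
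$$
The discount rate $\rho$ is bounded and measurable, and the constant $\beta_0>0$ plays no role. Set
$$
f(u)=(U_1')^{-1}(e^{-u}),\qquad g(u)=(U_2')^{-1}(e^{-u}),\qquad b=r-1-\rho .
$$
Then $f$ and $g$ range over the class $\mathcal F$ of positive $\mathcal C^2$ functions on $\mathbb R$ whose logarithmic derivative lies between two positive constants. We identify a client with the triple $(b,f,g)$.

Two clients are *equivalent* if $\tilde b=b$ a.e., $\tilde f=f(\cdot+a)$ and $\tilde g=g(\cdot+a)$ for some constant $a$. This says that their objectives differ by a positive affine transformation.

**Definition 1.** Two inequivalent clients are *allocation twins* if their optimal rules $\alpha(t,x)$ agree on $[0,T)\times(0,\infty)$. They are *consumption twins* if their optimal rules $c(t,x)$ agree there. A client is *stationary* if neither of her rules depends on $t$. She is *linear* if $c(t,x)/x$ does not depend on $x$.

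**Definition 2.** Let $D=d/du$. The *order* of $U_1$ is the least degree of a nonzero real polynomial $\chi$ with $\chi(D)f=0$ in the sense of distributions. The order is infinite if there is no such polynomial.

For example, suppose that
$$
(U_1')^{-1}(y)=\sum_{j=1}^nf_jy^{-\lambda_j},\qquad f_j>0,\quad 0<\lambda_1<\dots<\lambda_n. \tag{3}
$$
Then $f(u)=\sum_jf_je^{\lambda_ju}$ and the order is $n$. This is the utility of a household that shares consumption efficiently among $n$ members with relative risk aversions $1/\lambda_j$.

Throughout, $K$ denotes a positive constant that may change from line to line, and $\tau_ah=h(\cdot-a)$.

### 2.1 Preliminary Analysis

Define the client's *wealth function* by
$$
w(t,\cdot)=\int_t^T\mathcal P_{t,s}f\,ds+\mathcal P_{t,T}g,\qquad 
\mathcal P_{t,s}h(u)=e^{-r(s-t)}\,\mathbb E\,h\Big(u+\int_t^sb+\sqrt2\,W_{s-t}\Big). \tag{4}
$$

**Lemma 1.**

(i) *The function $w$ is continuous, $w(t,\cdot)\in\mathcal F$ for each $t$, and $f\le Kw(0,\cdot)$. For $t<T$, its first three $u$-derivatives are continuous, and $w$ and $w_u$ are locally Lipschitz. For almost every $t$, the equation*
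$$
w_t+w_{uu}+b\,w_u-rw+f=0 \tag{5}
$$
*and its $u$-derivative hold for all $u$.*

(ii) *Let $v$ be locally Lipschitz on $[0,T]\times\mathbb R$, with $v_u,v_{uu}$ continuous and $|v|\le Ke^{K|u|}$. If $v$ solves (5) for almost every $t$ and $v(T,\cdot)=g$, then $v=w$.*

(iii) *At wealth $x=w(t,u)$, the optimal rules are*
$$
c(t,x)=f(u),\qquad \alpha(t,x)=\frac{\kappa}{\sigma}\,\frac{w_u(t,u)}{w(t,u)}.
$$

*Proof.* Let $B(t)=\int_0^tb$ and $Z(t,y)=w(t,y+B(t))$. Then (4) is Duhamel's formula for
$$
Z_t+Z_{yy}-rZ+f(y+B(t))=0,
$$
and $Z_y$ is given by the same formula with $f',g'$ in place of $f,g$. Both sources are locally Lipschitz and exponentially bounded. Hence $Z$ and $Z_y$ are of class $\mathcal C^{1,2}$ for $t<T$, and exponentially bounded classical solutions are unique [12, Chapter 1]. This gives the regularity in (i). It also gives (ii), because $v(t,y+B(t))$ is a classical solution.

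The bounds on $f'/f$ and $g'/g$ pass through the positive operators $\mathcal P_{t,s}$. The bound $f\le Kw(0,\cdot)$ follows from $f(u+y)\ge e^{-K|y|}f(u)$.

For (iii), let $u_s=u+\int_t^s(b+2)+\sqrt2(W_s-W_t)$. By Itô's formula, $X_s=w(s,u_s)$ solves (1) under the stated controls. The process $H_s=\beta_se^{-u_s}$ is a constant multiple of the state price density. Therefore
$$
\mathbb E\Big[\int_t^TH_s\hat c_s\,ds+H_T\hat X_T\Big]\le H_tx
$$
for every admissible plan $(\hat c,\hat X)$, with equality for the stated plan by (4). Since $\beta_sU_1'(c_s)=H_s$ and $\beta_TU_2'(X_T)=H_T$, strict concavity shows that this plan is the unique optimum. ∎

By (iii), $w(t,\cdot)=c(t,\cdot)^{-1}\circ f$. So the client is stationary exactly when $w$ does not depend on $t$, and then (5) forces $\rho$ to be constant. She is linear exactly when $w(t,u)=A(t)f(u)$ for some function $A$.

Write $F(u)=\int_{-\infty}^uf$. Tildes refer to a second client.

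**Lemma 2.** *Two clients have the same allocation rule if and only if $\tilde w(t,u)=w(t,u+a(t))$ for some function $a$. In that case $a$ is Lipschitz on $[0,T]$, and*
$$
k(t)\,w(t,\cdot)=F-\tau_{a(t)}\tilde F,\qquad k=\dot a+\tilde b-b\ \text{ a.e.}, \tag{6}
$$
*where $k$ is continuous on $[0,T]$ and locally Lipschitz on $[0,T)$. At almost every $t$ with $k(t)\ne0$,*
$$
\big(D^2+(p+\nu)D+q\big)F=\tau_a\big(D^2+pD+q\big)\tilde F, \tag{7}
$$
*where $p=b-\dot a$, $\nu=k+\dot a$ and $q=-r-\dot k/k$.*

*Proof.* The inverse of $w(t,\cdot)$ has derivative $\kappa/(\sigma x\alpha(t,x))$, which proves the first claim. By Lemma 1, $a$ is continuous on $[0,T]$ and locally Lipschitz on $[0,T)$. Subtracting the two copies of (5) gives
$$
(\dot a+\tilde b-b)\,w_u=f-\tau_a\tilde f. \tag{8}
$$
Integrating from $-\infty$ gives (6) for almost every $t$. Define $k(t)$ for every $t$ by the first identity of (6) at $u=0$. Then $k$ has the stated regularity, that identity holds for all $t$, and $\dot a$ is bounded.

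Finally, apply $\partial_t+D^2+bD-r$ to (6). The result is
$$
\dot kw-kDF=(D^2+bD-r)F-\tau_a\big(D^2+(b-\dot a)D-r\big)\tilde F .
$$
Substituting $w=(F-\tau_a\tilde F)/k$ yields (7). ∎

We also need some algebra. If an exponential polynomial tends to zero at $-\infty$, all its exponents have positive real part. For a real polynomial $\chi$ whose roots have positive real part, let $\mathcal R_\chi=\mathbb R[\lambda]/(\chi)$. This algebra acts on $\ker\chi(D)$, with $\lambda$ acting as $D$ and $e^{-a\lambda}$ as $\tau_a$. An element is invertible exactly when it vanishes at no root of $\chi$. In particular, $\lambda$ is invertible.

The next lemma builds candidate twins from a planar differential equation.

**Lemma 3.** *Let $\chi$ be such a polynomial of degree three, let $\chi(D)f=0$, and let $C\in\mathcal R_\chi$. Whenever the denominator is invertible, write*
$$
N_a=\frac{\lambda}{1-Ce^{-a\lambda}}=n_2(a)\lambda^2+n_1(a)\lambda+n_0(a).
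$$
*Let $(a,k)$ solve*
$$
\dot a=-\frac1{n_2(a)}-k,\qquad \dot k=-k\Big(r+\frac{n_0(a)}{n_2(a)}\Big), \tag{9}
$$
*with $N_a$ defined, $n_2(a)\neq0$ and $k\ne0$ along the solution. Set*
$$
b=\frac{n_1}{n_2}+\dot a,\qquad \tilde b=\frac{n_1}{n_2}+k,\qquad A=(kN_a)^{-1}.
$$
*Then $w=A(t)f$ solves (5) with data $(b,f)$, and $\tilde w(t,u)=w(t,u+a(t))$ solves (5) with data $(\tilde b,Cf)$.*

*Proof.* Differentiation gives $\partial_aN_a=N_a(\lambda-N_a)$. Hence
$$
\dot AA^{-1}=-\dot k/k-\dot a(\lambda-N_a). \tag{10}
$$
By (9),
$$
\dot AA^{-1}+\lambda^2+b\lambda-r+A^{-1}=\Big(\frac1{n_2}+\dot a+k\Big)N_a=0 .
$$
Applying this element to $Af$ gives (5) for $w$. Moreover, $\dot a+\tilde b-b=k$ and $kw_u=f-\tau_aCf$. So (8) holds, and the equation for $\tilde w$ follows. ∎

## 3 The Inverse Problem: Finite-time Horizon

### 3.1 Identifiability from the Allocation Rule

**Theorem 1 (The threshold is three).** *Let $0<T<\infty$.*

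(i) *If a non-stationary client has an allocation twin, then her utility $U_1$ has order at most three.*

(ii) *Let $U_1\in\mathcal U$ have order at most three, and let $\delta>0$. There is a non-stationary client with consumption utility $U_1$ who has an allocation twin. Their discount rates are analytic and satisfy $\rho>0$ and $\tilde\rho>\rho+\delta$ at all times. If the order is two or three, the pair can be chosen so that $\tilde U_1$ is not an affine transform of $U_1$.*

(iii) *Every stationary client has an allocation twin.*

**Remark 1.** The restriction of a client to a window $[t_0,t_1]$ is again a client, with $g=w(t_1,\cdot)$. Suppose she is non-stationary on that window and $U_1$ has order at least four. Then her allocation rule on the window, however short, determines $U_1$ up to an affine transformation and $\rho$ on the window.

*Proof.* Steps 1–3 prove (i), Step 4 proves (ii), and Step 5 proves (iii).

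<u>Step 1: a constant shift.</u> Take $a$ and $k$ from Lemma 2. If $k\equiv0$, then $F=\tau_{a(t)}\tilde F$ for all $t$. So $a$ is constant, $\tilde b=b$, and the clients are equivalent. We may therefore choose a component $J$ of $\{t\in(0,T):k(t)\ne0\}$.

Suppose $a$ is constant on $J$. By (6), $kw=\phi$ on $\bar J$ for a nowhere vanishing function $\phi(u)$. Thus $k\neq0$ at the endpoints of $J$, so $J=(0,T)$. Since the client is non-stationary, $k$ is not constant. Equation (5) becomes
$$
f=-k^{-1}(\phi''+b\phi'+q\phi)\qquad\text{for a.e. }t .
$$
Subtracting this identity at two times with different values of $k$ shows that $\phi$ solves a homogeneous second-order equation with constant coefficients. Then $f$ solves the same equation, and the order is at most two.

From now on, assume that $a$ is not constant on $J$.

<u>Step 2: finite order.</u> Let $G\subset J$ be the set of times at which (7) holds. A Lipschitz function maps null sets to null sets, so $a(G)$ is uncountable. Choose one time in $G$ for each value in $a(G)$. The resulting uncountable set of vectors $(a,p,\nu,q)\in\mathbb R^4$ has a point that is not isolated. So it contains vectors
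$$
(a_i,p_i,\nu_i,q_i)\to(a_0,p_0,\nu_0,q_0),\qquad h_i:=a_i-a_0\ne0 .
$$

Put $Q_i=\lambda^2+p_i\lambda+q_i$ and $P_i=Q_i+\nu_i\lambda$. Eliminating $F$ from (7) gives, in the sense of distributions,
$$
(P_0Q_i)(D)\,(\tau_{h_i}-1)\tilde F+R_i(D)\tilde F=0,\qquad R_i=P_0Q_i-P_iQ_0 .
$$
Here $\deg R_i\le3$. Divide by $|h_i|+\|R_i\|$, and pass to a subsequence along which the normalized pair $(h_i,R_i)$ converges to some $(h,R)\ne(0,0)$. Since $(\tau_{h_i}-1)\tilde F/h_i\to-D\tilde F$, we obtain
$$
(R-h\lambda P_0Q_0)(D)\tilde F=0 .
$$
This polynomial is nonzero, because $\lambda P_0Q_0$ has degree five. Hence $\tilde F$ is an exponential polynomial, and by (7) so is $F$. Both tend to zero at $-\infty$.

<u>Step 3: order at most three.</u> Let $\chi$ be the monic real polynomial of least degree that annihilates both $F$ and $\tilde F$. If $\deg\chi\le3$ we are done, so assume $\deg\chi\ge4$.

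The space $\ker\chi(D)$ is isomorphic to $\mathcal R_\chi$ as a module, with the solution having initial data $(0,\dots,0,1)$ as generator. We thus regard $F$ and $\tilde F$ as elements of $\mathcal R_\chi$. By minimality, they do not both vanish at any root $\zeta$ of $\chi$. Since $\operatorname{Re}\zeta>0$, the equation $F(\zeta)=e^{-a\zeta}\tilde F(\zeta)$ has at most one real solution $a$. Therefore
$$
N_a=\frac{\lambda F}{F-e^{-a\lambda}\tilde F}
$$
is defined and analytic for real $a$ outside a finite set. Direct computation gives
$$
\lambda-N_a=-\frac{\lambda e^{-a\lambda}\tilde F}{F-e^{-a\lambda}\tilde F},\qquad \partial_aN_a=N_a(\lambda-N_a). \tag{11}
$$

Choose an interval of analyticity containing uncountably many points of $a(G)$. At these points, (7) reads $\lambda^2+p\lambda+q+\nu N_a=0$. So $\nu\ne0$, and $N_a$ is represented by a polynomial of degree exactly two. By analyticity,
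$$
N_a=n_2(a)\lambda^2+n_1(a)\lambda+n_0(a)
$$
on the whole interval. Shrink the interval so that $n_2$ does not vanish.

By (11), $\chi$ divides the polynomial $\partial_aN_a+N_a^2-\lambda N_a$, which has degree four and leading coefficient $n_2^2$. Hence
$$
\chi=\lambda^4-e_1\lambda^3+e_2\lambda^2-e_3\lambda+e_4,\qquad \partial_aN_a+N_a^2-\lambda N_a=n_2^2\,\chi .
$$
The number $e_1$ is the sum of the roots of $\chi$, so $e_1>0$. Comparing the coefficients of $\lambda^3$, $\lambda^2$ and $\lambda$ gives
$$
2n_1-1=-e_1n_2,\qquad n_2'+2n_0n_2+n_1^2-n_1=e_2n_2^2,\qquad n_1'+n_0(2n_1-1)=-e_3n_2^2 .
$$
The first and third equations give $n_2'+2n_0n_2=2e_3n_2^2/e_1$. The second then becomes
$$
\Big(\frac{2e_3}{e_1}+\frac{e_1^2}4-e_2\Big)n_2^2=\frac14 .
$$
So $n_2$ is constant, and consequently so are $n_1$ and $n_0$.

Now $\partial_aN_a=0$, and (11) gives $F\tilde F=0$ in $\mathcal R_\chi$. By (11) again, $(\lambda-N_a)F=0$. A quadratic polynomial therefore annihilates $F$, and the order of $U_1$ is at most two in this case. This proves (i).

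<u>Step 4: construction of twins.</u> Choose a cubic $\chi$ as in Lemma 3 that annihilates $f$. If the order is below three, multiply the minimal polynomial by a power of $\lambda-1$.

The space $\mathcal R_\chi f$ is spanned by finitely many translates of $f$, each at most $Kf$. So $|Hf|\le K\|H\|f$ for all $H\in\mathcal R_\chi$. The functions $f'$, $f$ and $F=\lambda^{-1}f$ are comparable up to constants. It follows that
$$
Hf\in\mathcal F\ \text{ and }\ K^{-1}f\le Hf\le Kf\qquad\text{for all $H$ near $1$ or near $\lambda^{-1}$.} \tag{12}
$$

Put $d=2\delta$. For large $L$, set
$$
m=r+L\lambda-\lambda^2,\qquad C=1+d\lambda m^{-1}.
$$
As $L\to\infty$, we have $Lm^{-1}\to\lambda^{-1}$ and $C=1+d/L+O(L^{-2})$. Also, for large $L$, $m$ has positive real part at every root of $\chi$.

In Lemma 3 we now have $N_0=-m/d$. So $(a,k)=(0,-d)$ is an equilibrium of (9), at which $b=-L$, $\tilde b=-L-d$ and $A=m^{-1}$. The trace of the linearization there is $d^2n_2'(0)$. This is the coefficient of $\lambda^2$ in
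$$
d^2N_0(\lambda-N_0)=-d\lambda m-m^2 \pmod\chi ,
$$
which equals $-L^2+O(L)$. Thus for large $L$ some eigenvalue has negative real part. By the stable manifold theorem, every neighborhood of the equilibrium contains a nonconstant solution on $[0,\infty)$ that converges to it.

Take $L$ large, and then take the neighborhood small. By (12), the functions $\tilde f=Cf$, $g=w(T,\cdot)$ and $\tilde g=\tilde w(T,\cdot)$ belong to $\mathcal F$. Lemmas 1–3 give two clients with the same allocation rule. Their discount rates are analytic and uniformly close to $L+r-1$ and $L+r-1+2\delta$, respectively.

Suppose the first client were stationary. Then $b$ would be constant on $[0,T]$, and by analyticity equal to $-L$ on $[0,\infty)$. The identity in the proof of Lemma 3 would give $\dot A=mA-1$, whose only bounded solution is constant. The coefficient of $\lambda^2$ in (10) would then give $\dot a=0$, and hence $\dot k=0$. This contradicts the choice of the solution.

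Finally, suppose that $Cf=f(\cdot+h_L)$ for arbitrarily large $L$. Then
$$
f(u+h_L)/f(u)=1+d/L+O(L^{-2}).
$$
So $h_L=O(1/L)$ and $Lh_Lf'(u)/f(u)\to d$ for every $u$. This forces $f'/f$ to be constant, so the order is one. This proves (ii).

<u>Step 5: stationary clients.</u> Here $w=g$ and $b$ is constant. For $\varepsilon>0$, the same function $w$ solves (5) with
$$
\tilde b=b-\varepsilon,\qquad \tilde f=f+\varepsilon w' .
$$
It remains to show that $\tilde f\in\mathcal F$ for small $\varepsilon$. Since $f\le Kw$, equation (5) gives $|w''|\le Kw$. Thus $\tilde f$ is comparable to $w$, and $\tilde f'\le Kw$.

Let $\omega=w'/w$ and $\eta=\frac12\inf\omega^2$. We claim that $w''\ge\eta w-Kf$ for some $K$. Otherwise there are points $u_i$ at which $f/w\to0$ and $\omega'=w''/w-\omega^2\le-\eta$. We have
$$
\omega'=r-b\omega-\omega^2-f/w,
$$
and $\log(f/w)$ is Lipschitz. So a subsequence of $\omega(u_i+\cdot)$ converges to a bounded solution on $\mathbb R$ of $y'=r-by-y^2$ with $y'(0)<0$. But a bounded solution stays between the roots of this quadratic, where $y'\ge0$. This proves the claim.

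For small $\varepsilon$ it follows that $\tilde f'\ge f'-\varepsilon Kf+\varepsilon\eta w\ge\varepsilon\eta w$. This proves (iii). ∎

### 3.2 Known Consumption Utility: The Critical Horizon

Suppose now that the inference agent already knows $U_1$, for instance from a questionnaire. For three powers, the answer then depends on the length of the horizon.

**Theorem 2 (Critical horizon).** *Let $U_1$ be given by (3), and let $0<T<\infty$. There are allocation twins who both have consumption utility $U_1$ if and only if either $n\le2$, or $n=3$ and*
$$
T<T^*:=-\frac2{\kappa^2}\sum_{j=1}^3\frac{\log\lambda_j}{\prod_{i\ne j}(\lambda_j-\lambda_i)} .
$$

The factor $2/\kappa^2$ makes the formula valid in any unit of time. By the mean value theorem for divided differences, $T^*=\gamma^2/\kappa^2$ for some $\gamma$ between the smallest and the largest risk aversion $1/\lambda_j$. For risk aversions $1,2,4$, one gets $T^*=16\log2/(3\kappa^2)$.

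*Proof.* We treat $n\le2$ first, then necessity for $n\ge3$, and then the construction for $n=3$.

<u>Step 1: $n\le2$.</u> Fix a constant $a>0$. The functions $r/\lambda-\lambda$ and $(1-e^{-a\lambda})^{-1}$ are both strictly decreasing on $(0,\infty)$. So there are constants $b$ and $k>0$ with
$$
\frac r{\lambda_j}-\lambda_j-b=\frac{k}{1-e^{-a\lambda_j}},\qquad j\le n .
$$
Then $w=(F-\tau_aF)/k$ belongs to $\mathcal F$ and solves (5). By (8), $\tilde w=w(\cdot+a)$ solves (5) with data $(b+k,f)$. The clients $(b,f,w)$ and $(b+k,f,\tilde w)$ are twins.

<u>Step 2: necessity for $n\ge3$.</u> Consider twins with $\tilde f=f$. By (6), $k$ has the sign of $a$. The function $a$ is not identically zero, and after exchanging the clients we may assume that it is positive somewhere. For almost every $t$ with $a(t)>0$, equation (7) gives
$$
\lambda_j^2+p\lambda_j+q+\nu\,\Phi_a(\lambda_j)=0\quad(j\le n),\qquad \Phi_a(\lambda)=\frac{\lambda}{1-e^{-a\lambda}} . \tag{13}
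$$
Since $n\ge3$, we have $\nu\ne0$.

Write $\Phi_a(\lambda)=\varphi(a\lambda)/a$ with $\varphi(x)=x/(1-e^{-x})$. For $x>0$,
$$
\varphi''(x)=\frac{\frac x2\cosh\frac x2-\sinh\frac x2}{2\sinh^3\frac x2}>0,\qquad 
\varphi'''(x)=\frac{3\sinh x-x(2+\cosh x)}{8\sinh^4\frac x2}<0 .
$$
Both signs follow from the power series of the numerators. By Rolle's theorem, (13) cannot hold at four points. This excludes $n\ge4$.

Let $n=3$. Let $n_2(a)\lambda^2+n_1(a)\lambda+n_0(a)$ interpolate $\Phi_a$ at $\lambda_1,\lambda_2,\lambda_3$, so that $n_2(a)$ is the second divided difference of $\Phi_a$. Since $\varphi''(0)=1/6$, we have $0<n_2(a)\le a/12$. Equation (13) gives $\nu=-1/n_2(a)$. Hence
$$
\dot a=-\frac1{n_2(a)}-k<-\frac1{n_2(a)}\le-\frac{12}a\qquad\text{a.e. on }\{a>0\}.
$$
Since $\dot a$ is bounded, $a$ is bounded away from zero on $\{a>0\}$. By continuity, $a>0$ on all of $[0,T]$. Therefore
$$
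T<-\int_0^Tn_2(a)\,\dot a\,dt=\int_{a(T)}^{a(0)}n_2(y)\,dy<\int_0^\infty n_2(y)\,dy .
$$

To evaluate the last integral, note that as $\varepsilon\downarrow0$,
$$
\int_\varepsilon^\infty\big(\Phi_y(\lambda)-\lambda\big)\,dy=-\log(1-e^{-\varepsilon\lambda})=-\log\varepsilon-\log\lambda+o(1).
$$
Second divided differences vanish on affine functions. So $\int_0^\infty n_2$ is the second divided difference of $-\log\lambda$, which is $T^*$.

<u>Step 3: construction for $n=3$ and $T<T^*$.</u> Apply Lemma 3 with $\chi=\prod_j(\lambda-\lambda_j)$ and $C=1$. Its coefficients $n_0,n_1,n_2$ are those of Step 2. Choose $a(0)$ with $\int_0^{a(0)}n_2>T$. The solution of (9) with $k\equiv0$ then exists on $[0,T]$ and has $a>0$. By continuous dependence, the same holds for small $k(0)>0$, and then $k>0$ throughout.

The resulting function is
$$
w(t,u)=\sum_{j=1}^3f_j\,\frac{1-e^{-a(t)\lambda_j}}{k(t)\lambda_j}\,e^{\lambda_ju}.
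$$
Its coefficients are positive, so $g=w(T,\cdot)$ and $\tilde g=g(\cdot+a(T))$ lie in $\mathcal F$. The two clients share $f$ and the allocation rule. They are inequivalent because $\tilde b-b=k-\dot a>0$. ∎

**Remark 2.** For $n=3$, the more patient twin always has $\tilde\rho<r-\kappa^2/2$. Indeed, the derivative of $\Phi_a$ minus its interpolant is strictly concave and has two positive zeros. It is therefore negative at $0$, so $n_1>\Phi_a'(0)=1/2$ and $\tilde b=n_1/n_2+k>0$.

If $r\le\kappa^2/2$, this twin has an increasing $\beta$, which [7] permits in order to model saving for a life goal. If the inference agent knows that $\rho\ge r-\kappa^2/2$, then a known utility (3) with $n=3$ admits no twins on any horizon.

### 3.3 Identifiability from the Consumption Rule

**Theorem 3.** *Let $0<T<\infty$. A client has a consumption twin if and only if she is stationary or linear.*

*Proof.* Steps 1–3 prove necessity, and Step 4 constructs the twins.

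<u>Step 1: a change of variables.</u> Equal consumption rules mean that $w(t,u)=\tilde w(t,\psi(u))$, where $\psi=\tilde f^{-1}\circ f$. Taking $t=0$ shows that $\psi\in\mathcal C^3$. Put $h=1/\psi'>0$ and $\xi=w_{uu}/w_u$. Subtracting the two copies of (5) gives, for almost every $t$ and all $u$,
$$
(1-h^2)\,\xi=hh'+\tilde bh-b. \tag{14}
$$
If $h\equiv1$, the clients are equivalent. So the open set $\{h\ne1\}$ is nonempty.

<u>Step 2: $\xi$ does not depend on $t$ where $h\ne1$.</u> Let $I$ be a component of $\{h\neq1\}$ and fix $u_0\in I$. On $I$, define
$$
\Omega(u)=\int_{u_0}^u\frac{hh'}{1-h^2},\qquad 
E=\operatorname{span}\Big\{\int_{u_0}^u\frac1{1-h^2},\ \int_{u_0}^u\frac h{1-h^2}\Big\}.
$$
By (14) and continuity,
$$
\log w_u(t,u)=\ell(t)+\Omega(u)+\eta_t(u),\qquad \eta_t\in E,
$$
for all $t<T$. Both $\ell$ and $t\mapsto\eta_t$ are locally Lipschitz. Dividing the $u$-derivative of (5) by $w_u$ gives
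$$
-f'e^{-\ell-\Omega-\eta_t}=\dot\ell+\dot\eta_t+\xi_u+\xi^2+b\xi-r,\qquad \xi=\Omega'+\eta_t' .
$$
The right side lies in a finite-dimensional space of functions on $I$ that does not depend on $t$. Since $f'>0$, the functions $e^{-\eta_t}$ also lie in one finite-dimensional space. This holds for almost every $t$, and then for all $t<T$ by continuity. Hence the products $e^{-\eta_t-\eta_s}$ span a finite-dimensional space too.

Suppose $\eta$ is not constant in $t$. We claim that the set $\Sigma=\{\eta_t+\eta_s\}\subset E$ contains infinitely many points of some line. This is clear if $\eta$ moves along a line. Otherwise $\dim E=2$, and $\det(\dot\eta_t,\dot\eta_s)\ne0$ on a set of pairs $(t,s)$ of positive measure. Then $\Sigma$ has positive area by the area formula, and the claim follows from Fubini's theorem.

Write these points as $\zeta_0+x_i\zeta$, with distinct real $x_i$ and $0\ne\zeta\in E$. The function $\zeta$ is continuous and vanishes at $u_0$, so its range contains an interval. The functions $e^{-\zeta_0-x_i\zeta}$ are therefore linearly independent, a contradiction.

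<u>Step 3: classification.</u> By Step 2, $\tilde b(t)h-b(t)$ is the same function on $I$ at all times at which (14) holds.

Suppose first that $(b,\tilde b)$ takes two different values at such times. Then $h$ equals a constant other than $1$ on $I$, so $I=\mathbb R$. By (14), $\xi$ is a constant $\lambda$, and hence $w=A(t)e^{\lambda u}$. By (5), $f$ is a multiple of $e^{\lambda u}$, so the client is linear.

Suppose next that $b$ and $\tilde b$ are constant. If they differ, (14) shows that $h$ cannot equal $1$ on an interval. If they agree, (14) becomes
$$
hh'=(1-h)\big((1+h)\xi+b\big).
$$
At a fixed $t$ this is a homogeneous linear equation for $1-h$ with a continuous coefficient, so $1-h$ never vanishes. In both cases $\{h\ne1\}$ is dense. Thus $\xi$ is independent of $t$ on all of $\mathbb R$, and $w=A(t)\phi(u)$.

Equation (5) now reads
$$
f/A=-(\dot A/A)\,\phi-(\phi''+b\phi'-r\phi).
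$$
If $A$ is constant, the client is stationary. Otherwise, subtracting at two times with different values of $A$ shows that $\phi$ is a multiple of $f$. The client is then linear.

<u>Step 4: construction of twins.</u> Let the client be linear, with $w=A(t)f$. Then $A$ is bounded above and away from zero, and (5) shows that $\dot A$ is bounded. For any $\lambda>0$, take
$$
\tilde f=e^{\lambda u},\qquad \tilde g=A(T)e^{\lambda u},\qquad \tilde b=\frac1\lambda\Big(r-\lambda^2-\frac{1+\dot A}A\Big).
$$
Then $\tilde w=A(t)e^{\lambda u}$, and the consumption rule is again $x/A(t)$. These clients are pairwise inequivalent, so all but at most one are twins of the given client.

Let the client be stationary. Regard $\omega=w'/w$ as a function of $y=\log w$. Then (5) becomes
$$
\frac{d\omega}{dy}=\frac{r-e^{-y}c(e^y)}{\omega}-b-\omega, \tag{15}
$$
where $e^{-y}c(e^y)=f/w$ is bounded. Replace $b$ by any constant $\tilde b<b$. For the new equation, $\omega$ is a strict subsolution and a large constant $K$ is a strict supersolution. The solution started at $y=-i$ with value $K$ therefore stays between $\omega$ and $K$ for $y\ge-i$. A subsequential limit as $i\to\infty$ is a solution $\tilde\omega$ on $\mathbb R$ with $\omega\le\tilde\omega\le K$.

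Solve $\tilde w'=\tilde\omega(\log\tilde w)\,\tilde w$ with $\tilde w(0)=1$, and set $\tilde g=\tilde w$ and $\tilde f=f\circ w^{-1}\circ\tilde w$. The derivative of $w^{-1}\circ\tilde w$ is $\tilde\omega/\omega$, so both functions lie in $\mathcal F$. By construction, $\tilde w$ solves (5) with data $(\tilde b,\tilde f)$, and $\tilde f=c\circ\tilde w$. So $(\tilde b,\tilde f,\tilde g)$ is a consumption twin. ∎

## 4 The Inverse Problem: Infinite-time Horizon

An infinite-horizon client is a pair $(b,f)$, with $b$ bounded and measurable and $f\in\mathcal F$, such that
$$
w(t,\cdot):=\int_t^\infty\mathcal P_{t,s}f\,ds\le Kf\qquad\text{for all }t\ge0. \tag{16}
$$
This says that her consumption–wealth ratio is bounded away from zero. The argument for Lemma 1(iii) shows that the same rules satisfy
$$
\mathbb E\int_0^\infty\beta_t\big[U_1(\hat c_t)-U_1(c_t)\big]\,dt\le0
$$
against every admissible plan $\hat c$. This is the usual notion of optimality whenever the value is finite. By (5) and (16), the client is stationary exactly when her discounting is exponential.

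**Theorem 4.** *Among infinite-horizon clients, the following statements hold.*

(i) *Every client who discounts exponentially has an allocation twin and a consumption twin.*

(ii) *A utility $U_1\in\mathcal U$ belongs to a client who discounts non-exponentially and has an allocation twin if and only if $U_1$ has order at most three.*

(iii) *A client who discounts non-exponentially has a consumption twin if and only if she is linear.*

*Proof.* The restriction of a client to $[0,T]$, with $g=w(T,\cdot)$, is a finite-horizon client with the same rules. Here $g\in\mathcal F$: the bounds on $g'/g$ follow from (16), and smoothness follows from the representation (4) on $[T,T+1]$.

For all large $T$, inequivalent clients have inequivalent restrictions, and a non-exponential client has a non-stationary restriction. The "only if" statements therefore follow from Theorems 1 and 3.

For the constructions, let $v>0$ solve (5) on $[0,\infty)$, with the regularity of Lemma 1(ii) and with $v\le Kf$. Then
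$$
v(t,u)=\int_t^s\mathcal P_{t,s'}f(u)\,ds'+y(s),\qquad y(s)=\mathcal P_{t,s}v(s,\cdot)(u).
$$
So $\dot y=-\mathcal P_{t,s}f(u)\le-y/K$. Hence $y(s)\to0$, and $v$ is the wealth function (16).

Each construction in Theorems 1 and 3 is defined for all $t\ge0$ and satisfies this bound:

- In Step 4 of Theorem 1, the bound follows for both clients from (12) and the boundedness of $a$.
- In Step 5 of Theorem 1, it follows from $\tilde f\ge\varepsilon w'$.
- In Theorem 3, the twin has the same consumption–wealth ratio as the given client.

In the linear case, $A$ is bounded above by (16), and away from zero because $w(t,\cdot)\ge\int_t^{t+1}\mathcal P_{t,s}f\,ds\ge f/K$. So $\tilde b$ is bounded. ∎

We close by showing that the continuum of observation dates cannot be replaced by a regular grid, even for utilities of infinite order.

**Example 1.** Fix $\Delta>0$. Let $b\ne\tilde b$ be nonconstant, continuous, $\Delta$-periodic functions with the same mean, both at most $-3$. Then $\mathcal P_{0,\Delta}=\tilde{\mathcal P}_{0,\Delta}$. Define
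$$
\mathcal G=\int_0^\Delta\mathcal P_{0,s}\,ds,\qquad \tilde{\mathcal G}=\int_0^\Delta\tilde{\mathcal P}_{0,s}\,ds,\qquad \phi(u)=\int_1^2e^{\lambda u}\,d\lambda,
$$
and set $f=\tilde{\mathcal G}\phi$ and $\tilde f=\mathcal G\phi$.

The operator $\mathcal P_{t,s}$ multiplies $e^{\lambda u}$ by $\exp\int_t^s(\lambda^2+b\lambda-r)$, which is at most $e^{-2(s-t)}$ for $\lambda\in[1,2]$. The same holds with tildes. Thus $f$ and $\tilde f$ are mixtures of these exponentials with positive densities. They lie in $\mathcal F$, have infinite order, and satisfy (16).

Convolution operators commute, so for every integer $i\ge0$,
$$
w(i\Delta,\cdot)=\sum_{j\ge0}\mathcal P_{0,\Delta}^{\,j}\,\mathcal G\tilde{\mathcal G}\phi=\tilde w(i\Delta,\cdot).
$$
The two clients therefore choose the same allocation at every wealth level on every date $i\Delta$. They are inequivalent, and by Theorem 4 each is identified by her full allocation rule.
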